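# A minimum family of subtour constraints for the TSP is NP-hard to find, even when two suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A handful of subtour elimination constraints (SECs) is often enough for the integer program of Dantzig, Fulkerson, and Johnson to certify an optimal TSP tour. Vercesi and Buchanan showed that a smallest such family can be found in time $2^{bk}\operatorname{poly}(n)$ when its size $k$ is constant, where $b$ bounds the number of subtours that their algorithm encounters. This is polynomial under the additional condition $b=O(\log n)$. We show that the condition cannot be dropped unless P = NP. For every fixed $k\ge2$, deciding whether $k$ SECs suffice is NP-complete, even when an optimal tour is supplied and the costs are metric with values in $\{5,\dots,10\}$. For $k=1$ the problem is polynomial. We also explain the exponent $bk$, taking $b$ to be the largest number of subtours in a 2-factor cheaper than the optimal tour. For fixed $k\ge2$, 3-SAT with $M\ge k$ clauses reduces to instances with $bk=O(M)$, and every instance reduces to polynomially many $2k$-SAT formulas on at most $bk$ variables. Finally, for every fixed $k\ge2$, it is NP-hard to distinguish instances that need $k$ SECs from instances that need at least $2k-1$.

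**Key words:** Traveling Salesman Problem, Subtour Elimination, Computational Complexity

## 1. Introduction

The formulation of Dantzig, Fulkerson, and Johnson (1954) (DFJ) for the Traveling Salesman Problem (TSP) has exponentially many constraints, of which a given instance may need very few. This paper concerns the difficulty of identifying those few.

Let $G=(V,E)$ be a complete graph on $n$ vertices with nonnegative integer edge costs $c$. Write $\delta(S)$ for the set of edges with exactly one endpoint in $S$, and $[k]$ for $\{1,\dots,k\}$. For a family $\mathcal S$ of vertex sets with $3\le|S|\le n-3$, define

$$
\begin{aligned}
\mathrm{DFJ}(G,\mathcal S):=\min\quad&\sum_{e\in E}c_ex_e\\
\text{s.t.}\quad&x(\delta(v))=2&&\forall v\in V\\
&x(\delta(S))\ge2&&\forall S\in\mathcal S\\
&x_e\in\{0,1\}&&\forall e\in E.
\end{aligned}
$$

The inequalities are the subtour elimination constraints (SECs). Without them, the feasible solutions are the 2-factors of $G$, whose cycles we call *subtours*. Let $\mathrm{TSP}(G)$ be the cost of an optimal tour. A family is *sufficient* if $\mathrm{DFJ}(G,\mathcal S)=\mathrm{TSP}(G)$, and $k^*$ denotes the minimum size of a sufficient family. A 2-factor is *cheap* if it costs less than $\mathrm{TSP}(G)$, and $b$ denotes the largest number of subtours in a cheap 2-factor (zero if there is none).

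Vercesi and Buchanan (2024) proved two positive results for a constant number of SECs. First, $\mathrm{DFJ}(G,\mathcal S)$ can be computed in polynomial time when $\mathcal S$ is given. Second, a minimum sufficient family can be found in time $2^{bk^*}\operatorname{poly}(n)$. The second bound is polynomial only under the further condition $b=O(\log n)$. The factor $2^{bk^*}$ comes from trying every union of subtours, and one might hope that matching techniques could avoid this enumeration.

**Question 1.** *When $k^*$ is constant, can the condition on $b$ be removed? If not, how far can the factor $2^{bk^*}$ be reduced?*

To keep the difficulty of the TSP itself out of the question, we supply the tour. For fixed $k$, consider the following problem.

> **$k$-SEC.** Given $G$, $c$, and a tour $T$, is there a family $\mathcal S$ with $|\mathcal S|\le k$ and $\mathrm{DFJ}(G,\mathcal S)\ge c(T)$?

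When $T$ is optimal, this asks whether $k^*\le k$. We prove that $k$-SEC is NP-complete for every $k\ge2$, even for metric costs and optimal $T$. For $k=2$, our reduction even outputs three SECs that certify the optimality of $T$. The only hard part is deciding whether two would do.

For the second half of Question 1, we give reductions in both directions between $k$-SEC and satisfiability with bounded clause width. In these reductions, $bk$ plays the role of the number of variables. Thus, up to constant factors in the exponent, the dependence on $b$ can be improved for all fixed $k$ exactly as far as exhaustive search can be improved for $q$-SAT for all fixed $q$. Corollary 4 makes this precise.

**Question 2.** *When $k^*$ is constant, can a nearly minimum sufficient family be found in polynomial time?*

We show that, for every fixed $k\ge2$, it is NP-hard to distinguish $k^*=k$ from $k^*\ge2k-1$. Unless P = NP, no approximation factor below two is possible for all constant values of $k^*$, even if the degree of the polynomial running time may depend on $k^*$.

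**Outline.** Section 2 collects the facts we use and discusses related work. Section 3 answers Question 1 and introduces the gadget behind both hardness proofs. Section 4 answers Question 2. Section 5 lists remaining questions.

## 2. Background and Literature Review

### 2.1. Sufficient Families

A 2-factor *crosses* a nonempty proper subset $S\subset V$ if it contains an edge of $\delta(S)$. Otherwise $S$ is a union of its subtours, and we say that $S$ *cuts off* the 2-factor. In that case $3\le|S|\le n-3$ holds automatically. A family is sufficient precisely when every cheap 2-factor is cut off by one of its members. Replacing a member by its complement has no effect.

Generating SECs from integer solutions was studied by Miliotis (1976) and by Pferschy and Staněk (2017). The latter authors consider minimal families of SECs and remark that some instances need exponentially many. The closest work to ours is the following.

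**THEOREM 1 (Vercesi and Buchanan (2024), Cor. 1 and Thm. 5).** *If $|\mathcal S|$ is constant, then $\mathrm{DFJ}(G,\mathcal S)$ can be computed in polynomial time. If $k^*$ is constant and an optimal tour is given, then a minimum sufficient family can be found in time $2^{bk^*}\operatorname{poly}(n)$.*

The first statement puts $k$-SEC in NP. In the second, Vercesi and Buchanan count subtours only in the 2-factors on which their algorithm branches. These are all cheap, so their parameter is at most our $b$. The upper bounds on $b$ in our hard instances therefore hold for their parameter too.

Their hardness results concern solving the DFJ model with $n^\varepsilon$ prescribed SECs. We are not aware of an earlier hardness result for choosing a constant number of SECs.

We also use the fact that a minimum-weight 2-factor can be found in polynomial time (Edmonds 1965; Schrijver 2003, Ch. 30). By lowering their weights sufficiently, one can require it to contain prescribed edges.

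### 2.2. Cuts and Satisfiability

Two cuts of a graph that share no edge describe a homomorphism to the reflexive 4-cycle. Deciding whether one exists is NP-complete when four terminals have prescribed images (Feder and Hell 1998), and also when the homomorphism must be surjective (Martin and Paulusma 2015). Our problem has neither requirement. It asks only that each cut be nontrivial, and in a graph any two nonadjacent vertices give two such cuts. Much of our work goes into excluding small solutions of this kind. Treating a whole group of edges, here a 2-factor, as cut when any one of them is cut is the viewpoint of hedge connectivity (Ghaffari et al. 2017).

We write $q$-SAT for the satisfiability of CNF formulas with at most $q$ literals per clause. An *NAE formula* is a list of triples of literals. It is satisfied when no triple has three equal values, and deciding its satisfiability is NP-complete (Schaefer 1978). The standard reduction from 3-SAT replaces $a\vee a'\vee a''$ by the triples $(a,a',y)$ and $(\bar y,a'',f)$, where $y$ is new for each clause and $f$ is one new variable common to all clauses. It turns $M$ clauses into $O(M)$ variables and triples. Triples containing complementary literals are always satisfied, and we discard them.

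Exponential lower bounds have customarily been stated under the Exponential Time Hypothesis (Impagliazzo and Paturi 2001). Two recent preprints (arXiv:2612.27184, arXiv:2612.29550) report subexponential algorithms for the TSP, which would contradict its randomized form. We assume neither the hypothesis nor these results, and state our quantitative conclusions as reductions.

## 3. Finding a Minimum Number of SECs

We first reduce satisfiability to $k$-SEC, and then reduce in the opposite direction.

### 3.1. Negative Results

#### 3.1.1. Gadget

We want TSP instances whose cheap 2-factors can be listed. Each will be obtained from a fixed collection of cycles by merging prescribed groups of them.

A *switch system* consists of an integer $\tau\ge1$, a finite set $U$ of *cells*, a set of *ports*, each located in a cell, and a list of *switches*. A switch is a set of at least two ports in distinct cells, with an integer weight in $[0,\tau]$. One port may be declared *mandatory*. We require that

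- the bipartite incidence graph of switches and ports is a forest, and
- there is a *full switch* of weight $\tau$ that has a port in every cell and contains the mandatory port, if there is one.

We describe a switch by its set of cells. Its ports belong to no other switch unless we say so.

A *state* is a set of pairwise port-disjoint switches that covers the mandatory port, if there is one. A state is *light* if its total weight is less than $\tau$. A switch *splits* $X\subseteq U$ if it has cells both inside and outside $X$.

The *components* of a set of switches are those of the hypergraph that they form on $U$, including isolated cells. A state is *acyclic* if its switches can be ordered so that the cells of each switch lie in distinct components of the earlier switches.

The construction below uses the familiar three-vertex reduction from directed to undirected Hamiltonicity (Karp 1972) and the idea of patching subtours together (Gilmore and Gomory 1964).

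**LEMMA 1 (Realizing a switch system).** *From a switch system, one can construct in polynomial time a TSP instance with costs in $\{0,\dots,\tau\}$ whose vertices are partitioned into sets $V(u)$, $u\in U$. Write $V(X)=\bigcup_{u\in X}V(u)$. Each state $\sigma$ has an associated 2-factor $F(\sigma)$, whose cost is the weight of $\sigma$, such that:*

1. *Every 2-factor of cost less than $\tau$ is $F(\sigma)$ for a light state $\sigma$.*
2. *$F(\sigma)$ crosses $V(X)$ if and only if a switch of $\sigma$ splits $X$.*
3. *If $\sigma$ is acyclic, the subtours of $F(\sigma)$ have vertex sets $V(K)$, where $K$ ranges over the components of $\sigma$.*
4. *Adding a switch with $\ell$ cells to a state increases the number of subtours by at most $\ell$.*

*Proof.* For each port $p$ in cell $u$, put three vertices $p^-,p^\circ,p^+$ in $V(u)$. Order the ports of each cell cyclically. If $p'$ follows $p$, give cost zero to the *frame edges* $p^+p^\circ$ and $p^\circ(p')^-$.

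Next, form a digraph $D$ on the ports. Each nonmandatory port has a loop of cost zero. Each switch contributes a directed cycle through its ports, with the weight of the switch on one arc and cost zero on the others. Two switches share at most one port, so $D$ has no parallel arcs. For each arc $(p,p')$ of $D$, give the edge $p^-(p')^+$ the cost of that arc. All remaining edges are *filler edges* of cost $\tau$.

Every directed cycle of $D$ other than a loop is the cycle of a single switch. Otherwise, its successive switches and the distinct ports at which it changes switch would form a closed walk without backtracking in the incidence forest.

A 2-factor of cost less than $\tau$ has no filler edge. It therefore contains both frame edges at each $p^\circ$. Its other edges match the minus vertices to the plus vertices, and so describe a cover of the ports by disjoint directed cycles of $D$. By the preceding paragraph, these covers correspond exactly to states, with loops on the unused ports. This defines $F(\sigma)$ and proves 1. Frame edges and loop edges stay within a cell, which proves 2.

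For the last two claims, start with the frame edges and all edges $p^-p^+$. They form one cycle on each $V(u)$. Activating a switch with ports $p_1,\dots,p_\ell$ replaces the edges $p_i^-p_i^+$ by $p_i^-p_{i+1}^+$, with indices taken cyclically. If the removed edges lie on distinct subtours, this joins those subtours into one, and 3 follows by induction. In general, each new subtour contains one of the $\ell$ new edges, which proves 4. □

The full switch alone gives a tour of cost $\tau$. Call a family $\mathcal X$ of nonempty proper subsets of $U$ a *certificate* if every light state leaves some member of $\mathcal X$ unsplit. If a certificate exists, Lemma 1 shows that

- $\mathrm{TSP}(G)=\tau$,
- the cheap 2-factors are exactly those of the light states, and
- $\{V(X):X\in\mathcal X\}$ is sufficient.

Adding $\tau$ to every edge cost shifts all 2-factors equally. It puts all costs in $\{\tau,\dots,2\tau\}$ and hence makes the instance metric.

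#### 3.1.2. Encoding an assignment by two cuts

Let $\Phi$ be an NAE formula, and let $L$ contain both literals of each of its variables. We regard an assignment as a map $z:L\to\{0,1\}$ with $z(\bar a)=1-z(a)$. The *checks* of $\Phi$ are the following two-element subsets of $L\times L$:

$$
\begin{aligned}
&\{(a,a),\ (a',\overline{a'})\}&&\text{for all }a,a'\in L,&&(1)\\
&\{(a,a),\ (\overline{a'},\overline{a''})\}&&\text{for each triple }(a,a',a'')\text{ of }\Phi.&&(2)
\end{aligned}
$$

A pair of arbitrary maps $x,y:L\to\{0,1\}$ *fails* the check $\{(a_1,a_2),(a_1',a_2')\}$ if both $x(a_1)\ne x(a_1')$ and $y(a_2)\ne y(a_2')$. The checks (1) resemble the folklore strategy for the two-player hat puzzle, in which one player bets that the hats agree and the other that they differ.

**LEMMA 2 (Nonconstant solutions).** *If $z$ is a satisfying assignment of $\Phi$, then $(z,z)$ fails no check. Conversely, if $x$ and $y$ are nonconstant and $(x,y)$ fails no check, then $x$ is a satisfying assignment and $y\in\{x,1-x\}$.*

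*Proof.* For $(z,z)$, failing (1) would require both $z(a)\ne z(a')$ and $z(a)=z(a')$. Failing (2) would require $z(a)=z(a')=z(a'')$.

For the converse, let $A=x^{-1}(1)$ and $B=x^{-1}(0)$. Both are nonempty. Write $\bar A$ and $\bar B$ for the sets of their negated literals. By (1), all $a\in A$ and $a'\in B$ satisfy
$$y(a)=y(\overline{a'})\qquad\text{and}\qquad y(a')=y(\bar a).$$
Thus $y$ is constant on $A\cup\bar B$ and constant on $B\cup\bar A$. Since $A\cup B=L$ and $y$ is nonconstant, the two values differ. Hence $y\in\{x,1-x\}$, and the two sets are disjoint. Disjointness gives $\bar A\subseteq B$ and $\bar B\subseteq A$, so $x$ is an assignment. Passing (2) now says that $x(a)\ne x(a')$ or $x(a)\ne x(a'')$. □

#### 3.1.3. Reduction

To make $b$ small when $k$ is large, we distribute the variables among several blocks. A *block formula* consists of NAE formulas $\Phi_1,\dots,\Phi_g$ on disjoint sets of variables, together with *linking clauses*. A linking clause is a nonempty ordinary disjunction with at most one literal from each block. An assignment must satisfy every $\Phi_t$ and every linking clause.

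**PROPOSITION 1.** *Consider a block formula with $g\ge1$ blocks, each having at most $N_0$ variables and $M_0$ triples, and with linking clauses of width at most $q$. Let $k\ge2g$. In time polynomial in $k$ and the formula size, one can construct a TSP instance with costs in $\{5,\dots,10\}$, an optimal tour, and a sufficient family of size $k+g$, such that*

1. *$k^*\ge k$, with equality if and only if the block formula is satisfiable, and*
2. *$b\le\max\{q,5\}\,(6N_0+M_0+24)$.*

*Proof.* We build a switch system with $\tau=5$, apply Lemma 1, and add five to all costs.

*Cells.* Add four variables $o_t,d_{t1},d_{t2},d_{t3}$ to block $t$. They occur in no triple and no linking clause. Let $L_t$ be the resulting set of literals, and form the checks of $\Phi_t$ over $L_t$. Let $U_t\subseteq L_t\times L_t$ consist of all points occurring in these checks, together with $(a,o_t)$ for all $a\in L_t$. Then
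$$|U_t|\le\beta:=6N_0+M_0+24.$$
Identify the cells $(o_t,o_t)$ of all blocks into one *root* $r$. The set $U$ consists of $U_1\cup\dots\cup U_g$, a spare cell $r'$, and cells $u_1,\dots,u_h$, where $h=k-2g$.

*Local switches.* In block $t$, *row* $a$ is the set of cells of $U_t$ with first coordinate $a$, and *column* $a$ is the set with second coordinate $a$. Each has at least two cells. We call column $o_t$ the *spine*. It meets every row. The local switches of block $t$ are as follows.

| Local switch | Weight |
|---|---|
| the spine | 1 |
| each row | 2 |
| each column other than the spine | 3 |
| each check | 4 |

For every $a\in L_t$, row $a$ and the spine use the same port in cell $(a,o_t)$. Thus no state contains both the spine and a row of the same block.

*Selectors.* The root has one further port, which is mandatory. It is shared by the following switches, called *selectors*.

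| Selector | Weight |
|---|---|
| $A_t=(U\setminus U_t)\cup\{r\}$, for $t\in[g]$ | 0 |
| $U\setminus\{u_j\}$, for $j\in[h]$ | 4 |
| $\big(U\setminus\bigcup_{t\in J}U_t\big)\cup\{r\}\cup\{(\bar a_t,\bar a_t):t\in J\}$, for each linking clause $\bigvee_{t\in J}a_t$ with $a_t\in L_t$ | 4 |
| $U$ | 5 |

Every selector contains $r$ and $r'$. The only shared ports are the mandatory port and those joining a row to its spine, so the incidence graph is a forest.

Every state has exactly one selector. A light state is either a selector of weight four alone, or some $A_t$ together with local switches of total weight at most four. In the latter case, its switches from block $t$ consist of

$$\text{at most two rows,}\quad\text{or at most two columns,}\quad\text{or one check.}\qquad(3)$$

Indeed, a row cannot accompany the spine, and a row together with any other column weighs five. Moreover, neither $A_t$ nor a local switch of another block meets $U_t\setminus\{r\}$.

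*A certificate of size $k+g$.* Take the singletons $\{u_j\}$ and, in each block, the three singletons $\{(d_{ti},d_{ti})\}$. Each selector of weight four misses one of these cells. Each option in (3) contains at most two diagonal cells, so a light state with selector $A_t$ also misses one. These $h+3g=k+g$ sets form a certificate, and the full switch gives an optimal tour.

*The number of subtours.* A selector of weight four alone gives at most $\max\{q,1\}\beta$ subtours. The selector $A_t$ alone gives at most $\beta$. A light state adds to it at most four local switches, each with at most $\beta$ cells. By Lemma 1(4), the result has at most $5\beta$ subtours. This proves claim 2.

*From an assignment to $k$ SECs.* Let $z$ satisfy the block formula, with $z(o_t)=0$ for all $t$. Define
$$X_t=\{(a,a')\in U_t:z(a)=1\},\qquad Y_t=\{(a,a')\in U_t:z(a')=1\}.\qquad(4)$$
These sets are nonempty and omit $r$. We claim that they form a certificate together with the singletons $\{u_j\}$.

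No row splits $X_t$, and no column splits $Y_t$. By Lemma 2, no check splits both. By (3), a light state with selector $A_t$ therefore leaves $X_t$ or $Y_t$ unsplit. The selector $U\setminus\{u_j\}$ leaves $\{u_j\}$ unsplit. Finally, a linking clause has a true literal $a_t$. Its selector meets $U_t$ only in $r$ and $(\bar a_t,\bar a_t)$, so it is disjoint from $X_t$. Hence $k^*\le2g+h=k$.

*From $k$ SECs to an assignment.* Let $\mathcal S$ be any sufficient family. After taking complements, assume that all its members omit one fixed vertex of $V(r)$. The state consisting of $U\setminus\{u_j\}$ has two subtours, so $V(u_j)\in\mathcal S$ for every $j$.

Fix a block $t$. Say that $X$ *serves* this block if $\emptyset\ne X\subseteq U_t\setminus\{r\}$ and $V(X)\in\mathcal S$. Let $\lambda$ be any of the following sets of switches from block $t$:

- one or two rows;
- the spine and one other column;
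- one check.

Then $\lambda\cup\{A_t\}$ is a light state. It is acyclic, because the members of $\lambda$ have disjoint cell sets and $A_t$ meets $U_t$ only in $r$. By Lemma 1(3), a member of $\mathcal S$ that cuts off its 2-factor has the form $V(X)$, where $X$ serves block $t$ and is split by no member of $\lambda$.

In particular, some set serves the block. Suppose that at most two do, and call them $X$ and $Y$, allowing $X=Y$. Then no choice of $\lambda$ splits both.

If some row split $X$ and some row split $Y$, these one or two rows would be such a choice. We may therefore assume that $X$ is a union of rows. Write $X=\{(a,a')\in U_t:x(a)=1\}$. The map $x$ is nonconstant and $x(o_t)=0$.

It follows that the spine splits $X$. The spine can be paired with any other column, so no column, including the spine, splits $Y$. In particular $X\ne Y$. Write $Y=\{(a,a')\in U_t:y(a')=1\}$, where $y$ is nonconstant and $y(o_t)=0$.

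No check splits both sets, so Lemma 2 shows that $x$ is a satisfying assignment of $\Phi_t$. Since $x(o_t)=y(o_t)$, it also gives $y=x$.

Thus at least two sets serve each block. No set serves two blocks, and so $|\mathcal S|\ge2g+h=k$. If equality holds, $\mathcal S$ consists exactly of the sets $V(u_j)$, $V(X_t)$, and $V(Y_t)$, where (4) is formed from an assignment $z$ satisfying every $\Phi_t$.

It remains to verify a linking clause $\bigvee_{t\in J}a_t$. Its selector splits each $\{u_j\}$, and it splits $X_t$ and $Y_t$ for every $t\notin J$. It must therefore leave $X_t$ or $Y_t$ unsplit for some $t\in J$. The selector contains $r$, so $(\bar a_t,\bar a_t)$ lies outside this set. This means $z(a_t)=1$. □

**THEOREM 2.** *For every fixed $k\ge2$, $k$-SEC is NP-complete. It remains so when the costs lie in $\{5,\dots,10\}$, the given tour is optimal, and $k\le k^*\le3k/2$. Moreover, there are polynomial-time reductions to such instances from*

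1. *3-SAT with $M$ clauses, with $b=O(1+M/k)$, and*
2. *$q$-SAT with $N$ variables, for $3\le q\le k/2$, with $b=O(q+q^2N/k)$.*

*The constants hidden in these two bounds are absolute.*

*Proof.* Membership in NP follows from Theorem 1.

For 2, let $s=\lfloor k/(2q)\rfloor$, so that $s\ge k/(4q)$. Divide the variables into $s$ groups of size at most $\lceil N/s\rceil$. Make $q$ copies of each group, and let each copy be a block with no triples. Rewrite every clause so that its $i$th literal uses the $i$th copy of its variable. Add clauses of width two forcing the copies of each variable to agree. All these clauses are linking clauses, and the block formula is satisfiable exactly when the original formula is. Apply Proposition 1 with $g=qs\le k/2$, $N_0\le4qN/k+1$, and $M_0=0$.

For 1, if $k\ge6$, use 2 with $q=3$ and $N\le3M$. If $2\le k\le5$, convert the formula to an NAE formula of size $O(M)$ and apply Proposition 1 with one block. □

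In particular, there is an absolute constant $C$ with the following property. For any fixed $k\ge2$ and nondecreasing $f$, an algorithm for $k$-SEC with running time $f(bk)\operatorname{poly}(n)$ solves 3-SAT in time $f(C(M+k))\operatorname{poly}(M)$. The next corollary shows what weakening the condition $b=O(\log n)$ would entail.

**COROLLARY 1.** *Fix $k\ge2$, and consider $k$-SEC with an optimal tour given. For every $\varepsilon>0$, it is NP-hard on instances with $b\le n^\varepsilon$. If it is polynomial on instances with $b\le(\log_2n)^\gamma$ for some $\gamma>1$, then 3-SAT with $M$ clauses can be solved in time $2^{O(M^{1/\gamma})}$.*

*Proof.* Adding ports that belong to no switch increases $n$ and does not affect the proof of Proposition 1. Let $\bar b=O(M)$ be the upper bound on $b$ from Theorem 2. Pad until $n\ge\bar b^{1/\varepsilon}$ for the first claim, and until $\log_2n\ge\bar b^{1/\gamma}$ for the second. □

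### 3.2. Positive Results

We now show that satisfiability is the only obstacle. The key observation is that every member of a minimum family is a union of subtours of some 2-factor from a list of polynomial size.

**THEOREM 3.** *Fix $k\ge1$. Given a TSP instance and an optimal tour, one can construct in polynomial time a list of $2k$-SAT formulas, each with at most $bk$ variables, such that $k^*\le k$ if and only if one of them is satisfiable.*

*Proof.* Call an edge set $D$ *extendable* if some cheap 2-factor contains it. For each $D$ with $|D|\le k$, test this by one minimum-weight 2-factor computation. If $D$ is extendable, store a cheap 2-factor $F_D\supseteq D$. If $\emptyset$ is not extendable, then $k^*=0$ and we output the empty formula.

Otherwise, observe that nonempty proper sets $S_1,\dots,S_j\subset V$ cut off all cheap 2-factors if and only if
$$\text{no tuple }(e_1,\dots,e_j)\in\delta(S_1)\times\dots\times\delta(S_j)\text{ has }\{e_1,\dots,e_j\}\text{ extendable.}\qquad(5)$$

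We write one formula for each $j\in[k]$, each choice of extendable sets $D_1,\dots,D_j$ of size less than $j$, and each choice of edges $f_1,\dots,f_j$. For each $i$, it has one variable per subtour of $F_{D_i}$, and $S_i$ denotes the union of the subtours whose variables are true. This uses at most $bk$ variables.

Whether a given edge lies in $\delta(S_i)$ depends on at most two variables. The formula requires $f_i\in\delta(S_i)$ for all $i$. For each tuple $(e_1,\dots,e_j)$ whose edge set is extendable, it also requires $e_i\notin\delta(S_i)$ for some $i$. Each requirement involves at most $2k$ variables, and so can be written with at most $4^k$ clauses of width at most $2k$. By (5), a satisfying assignment gives a sufficient family of size at most $k$.

Conversely, let $S_1,\dots,S_j$ be a minimum sufficient family with $j\le k$. For each $i$, minimality gives a cheap 2-factor that crosses all the other members. Let $D_i$ contain one of its crossing edges for each of those members. The stored 2-factor $F_{D_i}$ is cheap and also crosses all the other members. It must therefore be cut off by $S_i$, so $S_i$ is a union of its subtours. For these $D_i$ and any $f_i\in\delta(S_i)$, the formula is satisfiable. □

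Since 2-SAT is polynomial, the restriction $k\ge2$ in Theorem 2 is sharp.

**COROLLARY 2.** *Given an optimal tour, one can decide whether $k^*\le1$ in polynomial time.*

Theorem 3 also turns any improvement for satisfiability into an improvement of Theorem 1.

**COROLLARY 3.** *Fix $k$, and suppose that $2k$-SAT with $N$ variables can be solved in time $f(N)$ times a polynomial, where $f$ is nondecreasing. Given an optimal tour, one can then decide whether $k^*\le k$ in time $f(bk)$ times a polynomial.*

Combining the two directions gives our answer to the second half of Question 1.

**COROLLARY 4.** *Let $\varphi\ge1$ be nondecreasing, with $\varphi(2t)=O(\varphi(t))$. The following are equivalent, where the hidden constants and the polynomials in the input size may depend on $k$ or $q$.*

1. *For every fixed $k$, given an optimal tour, one can decide whether $k^*\le k$ in time $2^{O(\varphi(b))}$ times a polynomial.*
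2. *For every fixed $q$, one can solve $q$-SAT with $N$ variables in time $2^{O(\varphi(N))}$ times a polynomial.*

*Proof.* Statement 2 implies statement 1 by Corollary 3. For the converse, we may assume $q\ge3$ and apply Theorem 2(2) with $k=2q$. □

## 4. Approximating the Minimum Number of SECs

We turn to Question 2. For $k=2$, an unsatisfiable formula forces one extra SEC in Proposition 1. We now use a $k$-dimensional grid of cells to force $k-1$ extra SECs. The weights grow geometrically with the coordinate, so a saving in one coordinate pays for everything done in the earlier ones.

**THEOREM 4.** *For every fixed $k\ge2$, it is NP-hard to distinguish instances with $k^*=k$ from instances with $k^*\ge2k-1$. This holds for metric instances with an optimal tour given and with $k^*\le(2k)^k$.*

*Proof.* Put $w_\ell=(2k)^{\ell-1}$ and $\tau=w_1+\dots+w_k$. Let $\Phi$ be an NAE formula with literal set $L$. By adding unused variables, assume that $|L|\ge2\tau$.

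*Construction.* The cells are $U=L^k$. We define two kinds of weighted subsets of $U$, called *boxes*.

- A *plain box* is given by a nonempty proper subset $I\subset[k]$. The coordinates in $I$ range freely over $L$, and the others are fixed to arbitrary values. Its weight is $\sum_{\ell\in I}w_\ell$.
- A *check box* is given by indices $i<j$ and a check of $\Phi$. The pair $(u_i,u_j)$ ranges over the two points of the check, the coordinates strictly between $i$ and $j$ range freely, and the others are fixed to arbitrary values. Its weight is $w_{i+1}+\dots+w_j$.

For every box and every subset of it with between $2$ and $4k$ cells, create a switch on that subset with the weight of the box. Add the full switch. No port is shared or mandatory. For fixed $k$ this system has polynomial size. Apply Lemma 1 and add $\tau$ to all costs.

Each box contains at most two diagonal cells $(a,\dots,a)$, and a light state has at most $\tau-1$ switches. Hence any $2\tau$ diagonal singletons form a certificate. The full switch therefore gives an optimal tour, and $k^*\le2\tau\le(2k)^k$.

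*Upper bound for satisfiable formulas.* Let $z$ satisfy $\Phi$, and put $X_\ell=\{u\in U:z(u_\ell)=1\}$ for $\ell\in[k]$. A plain box can split $X_\ell$ only if $\ell\in I$. A check box can split $X_\ell$ only if $i\le\ell\le j$, and by Lemma 2 it cannot split both $X_i$ and $X_j$.

Since $w_i<w_j$, every switch weighs at least the sum of $w_\ell$ over the sets $X_\ell$ that it splits. A state splitting all of them thus weighs at least $\tau$. So $X_1,\dots,X_k$ form a certificate, and $k^*\le k$.

*Lower bounds.* Let $\mathcal S$ have at most $2k-2$ members. We show that it is not sufficient if $|\mathcal S|<k$ or if $\Phi$ is unsatisfiable.

Regard each member of the form $V(X)$ as the nonconstant indicator function of $X$ on $L^k$, and call it a *test*. A box *handles* a test if the test is nonconstant on the box. We claim that it is enough to handle all tests by boxes of total weight less than $\tau$.

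To see this, choose for each test two cells on which it differs, both from one box that handles it. At most $4k$ cells are chosen from any box. Now process the boxes in turn, building a state. From the cells chosen in the current box, keep one from each component of the current state that they meet. If at least two cells remain, add the switch on them.

The resulting state is light and acyclic, and the two cells chosen for any test lie in the same component. By Lemma 1(3), its 2-factor crosses every test. It also crosses the other members of $\mathcal S$, since its subtours are unions of sets $V(u)$ and those members are not. This proves the claim.

Define the *level* of a test as the smallest coordinate on which it depends. A test is *pure* if it depends on only one coordinate, and *impure* otherwise. Let $n_\ell$ be the number of tests of level $\ell$. We use two observations.

**(A)** *The tests of level less than $i$ can be handled with total weight less than $w_i$.*

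A test of level $\ell$ is handled by a plain box with $I=\{\ell\}$. The total weight is zero if $i=1$, and at most $(2k-2)w_{i-1}<w_i$ otherwise.

**(B)** *The tests of level greater than $j$, together with at most one prescribed impure test of level $j$, can be handled with weight $w_{j+1}+\dots+w_k$.*

For $j=k$ there are no such tests. For $j<k$, every plain box with $I=\{j+1,\dots,k\}$ handles all tests of level greater than $j$. An impure test of level $j$ depends on a coordinate in $I$, so it is handled for a suitable choice of the fixed coordinates.

First suppose that some level $i$ has no test, or has exactly one test and that test is impure. Then (A), and (B) with $j=i$, handle all tests with total weight less than $w_i+\dots+w_k\le\tau$. This case always applies if $|\mathcal S|<k$. Hence $k^*\ge k$ for every $\Phi$.

Now suppose that $\Phi$ is unsatisfiable, that every $n_\ell\ge1$, and that the test of level $\ell$ is pure whenever $n_\ell=1$. We have
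$$\sum_{\ell=1}^k(n_\ell-2)\le-2.$$
So the number $p$ of levels with $n_\ell=1$ is at least two. If every two successive such levels had a level with $n_\ell\ge3$ between them, the sum would be at least $-p+(p-1)=-1$. Consequently there are levels $i<i'$ with
$$n_i=n_{i'}=1\qquad\text{and}\qquad n_\ell=2\ \text{ for }i<\ell<i'.$$

Let $j$ be the first level strictly between $i$ and $i'$ that has an impure test, or let $j=i'$ if there is none. All tests of levels strictly between $i$ and $j$ are pure. Level $j$ consists of a test $f$ and at most one further test, which we may take to be impure.

The unique test of level $i$ is a nonconstant function $x$ of coordinate $i$. The test $f$ depends on coordinate $j$ and on no earlier coordinate. Fix the coordinates after $j$ so that $f$ becomes a nonconstant function $y$ of coordinate $j$.

Since $\Phi$ is unsatisfiable, Lemma 2 gives a check that $(x,y)$ fails. Take a check box for $i$, $j$, and this check, with the coordinates after $j$ fixed as above. It handles the test of level $i$ and the test $f$. It also handles every test of an intermediate level, since those tests are pure and their coordinates range freely.

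The remaining tests are handled by (A) and (B). The total weight is less than
$$w_i+(w_{i+1}+\dots+w_j)+(w_{j+1}+\dots+w_k)\le\tau.$$
Thus $\mathcal S$ is not sufficient, and $k^*\ge2k-1$. □

**COROLLARY 5.** *For every $\varepsilon>0$ there is a constant $K$ with the following property. Unless P = NP, no polynomial-time algorithm finds a sufficient family of size at most $(2-\varepsilon)k^*$ on all metric instances with $k^*\le K$, even when an optimal tour is given.*

*Proof.* Choose $k\ge2$ with $k>1/\varepsilon$, so that $(2-\varepsilon)k<2k-1$. Apply Theorem 4 with $K=(2k)^k$. □

## 5. Conclusion

Checking a constant number of SECs is polynomial, but choosing them optimally is NP-hard as soon as two are allowed. Some additional condition is therefore necessary in the polynomial-time result of Vercesi and Buchanan, unless P = NP. The exponent $bk^*$ in their running time corresponds to the number of variables in a satisfiability problem of bounded clause width, with reductions in both directions. Hardness persists if up to $2k^*-2$ SECs may be returned.

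Two questions remain. Can a sufficient family of size $2k^*-1$ be found in polynomial time for every constant value of $k^*$, so that Theorem 4 is tight throughout? And is $k$-SEC hard for fixed $k$ when the cities lie in the Euclidean plane? Our instances are metric, but the gadget does not provide a planar realization.
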